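\documentclass{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[english]{babel}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{defn}[thm]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\DQ}{\mathcal{D}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\sd}{\mathsf{d}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{Can the GLT theory handle time evolution on moving domains?\\ The symbol of the heat flow for almost every smooth motion}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\section*{Abstract}

We consider the Dirichlet heat equation on a smooth, bounded, connected domain $\Omega_t\subset\R^d$, $d\ge2$, which moves smoothly for $0\le t\le1$. We discretize it in space by centered Finite Differences on a fixed grid of step $1/n$, with a diagonal boundary correction that strictly decreases with the distance to the boundary. The solution matrix is a product of unboundedly many matrices of different sizes, so the GLT algebra does not apply to it.

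We prove that for almost every motion, in the sense of prevalence, the logarithms of its singular values, divided by $n^2$, have an explicit distribution. The symbols of the frozen problems have to be rearranged monotonically and then integrated in time. In particular, only the volumes $|\Omega_t|$ matter. For almost every periodic motion the moduli of the eigenvalues obey the same law. No noise is added to the matrices or to the equation.

For the heat equation itself and almost every motion, we prove a Weyl law with a power-saving remainder for the singular values of the solution operator. For almost every periodic motion the same law holds for the moduli of the Floquet multipliers, and suitably grouped Floquet expansions converge from the end of the first period on. An example shows that these two Weyl laws fail for some smooth motions.

\medskip
\noindent\textit{Keywords } Discretization of PDEs, Moving domains, Spectral distribution of matrix-sequences, GLT theory, Weyl law, Floquet theory.

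\section{Introduction}

Many diffusion processes take place in regions which change with time. The model problem is
\begin{equation}\label{heat}
\partial_tu=\Delta u\ \text{ in }\Omega_t,\qquad u=0\ \text{ on }\partial\Omega_t,\qquad 0\le t\le 1 .
\end{equation}
A common way to approximate it is to fix a grid of step $1/n$ and to keep, at each instant, the nodes which lie in $\Omega_t$. This leads to a system
\begin{equation}\label{ode}
u_n'(t)=-n^2A_n(t)\,u_n(t),
\end{equation}
whose size changes whenever the boundary passes a node.

For frozen $t$, the spectrum of $A_n(t)$ is described by the theory of Generalized Locally Toeplitz (GLT) sequences and by its reduced version \cite{GS,Barb}. For centered Finite Differences the symbol is $f(\theta)=\sum_{l=1}^d(2-2\cos\theta_l)$ on $\Omega_t\times[-\pi,\pi]^d$. Adriani, Schiavoni-Piazza, Serra-Capizzano and Tablino-Possio \cite{ASST} asked whether this theory can handle moving or unbounded domains. They introduced generalized approximating classes of sequences, which compare matrices of different sizes, and they showed that symbols pass to the limit along an exhaustion of the domain. An algebra for unbounded domains was then built in \cite{AS}.

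These results describe stationary problems, one domain at a time. The motion itself is encoded in the solution matrix $S_n:u_n(0)\mapsto u_n(1)$, which is a product of about $n^2$ factors with bounded generators. The GLT rule that symbols multiply holds for a fixed number of factors, and here it predicts even the rank incorrectly (Section \ref{sec:ex}). Our purpose is to find the right rule.

We treat smooth motions of smooth, bounded, connected domains, and the scheme \eqref{scheme}--\eqref{beta} below, whose diagonal depends on the distance to the boundary. Let $f^*$ be the nondecreasing rearrangement of $f$ on $(0,1)$. Theorem \ref{thm:discrete} states that, for almost every motion,
\begin{equation}\label{law}
-\frac1{n^2}\log\sigma_{\lceil sn^d\rceil}(S_n)\ \longrightarrow\ F(s):=\int_0^1f^*\Bigl(\frac{s}{|\Omega_t|}\Bigr)dt,
\qquad 0<s<v_*:=\min_t|\Omega_t| .
\end{equation}
Informally, the $k$-th largest singular value decays at the time average of the $k$-th smallest frozen eigenvalue, as if all the matrices $A_n(t)$ had the same eigenvectors in the same order. For the solution operator $S$ of \eqref{heat}, Theorem \ref{thm:weyl} gives, again for almost every motion,
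\begin{equation}\label{weyl}
-\log\sigma_k(S)=\mathcal W\,k^{2/d}+O\bigl(k^{3/(2d)}\log k\bigr),\qquad
\mathcal W=\frac{4\pi^2}{|B_1|^{2/d}}\int_0^1\frac{dt}{|\Omega_t|^{2/d}},
\end{equation}
where $B_1$ is the unit ball. For almost every periodic motion both laws hold for the moduli of the eigenvalues too, and the Floquet solutions of \eqref{heat} are complete (Theorems \ref{thm:discrete} and \ref{thm:floquet}).

Earlier work on time-dependent problems concerns other regimes, such as short times \cite{GKP} or slow motion \cite{DJ}. Here the time is fixed, the index tends to infinity, and no spectral gap is assumed. Floquet theory is available for scalar parabolic equations on an interval \cite{CLM}, and it can fail for systems \cite{KZ}. In higher dimension the completeness of Floquet solutions is a long-standing difficulty; see \cite[Chapter 5]{Ku1} and \cite[Section 9]{Ku2}. The idea that a generic perturbation produces a Weyl law for a non-normal operator is familiar from the work of Hager and Sj\"ostrand \cite{Sj}. In our case only the position of the boundary may be perturbed.

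The upper bound for products of singular values is elementary. For the lower bound, the slowly decaying subspaces of consecutive time intervals must not be almost orthogonal. A tiny displacement of the boundary changes the solution operator by nearly a rank-one term. We show that these terms connect any forward solution of bounded frequency with any backward one. For \eqref{heat} this follows from quantitative unique continuation, and on the grid from a probabilistic argument. We conclude with a quantitative form of the fact that a transitive space of matrices contains an invertible one \cite{DMR}.

Sections \ref{sec:prel} and \ref{sec:ops} contain the definitions and the known tools. Section \ref{sec:main} contains the main results and their proofs. Two examples are given in Section \ref{sec:ex}, and open questions in Section \ref{sec:end}.

\section{Spectral distribution and generic motions}\label{sec:prel}

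\begin{defn}
Let $X_n$ be Hermitian matrices of size $d_n\to\infty$, and let $\psi$ be real and measurable on a set $E$ with $0<|E|<\infty$. We write $\{X_n\}_n\sim_\lambda(\psi,E)$ if
\[
\lim_{n\to\infty}\frac1{d_n}\tr G(X_n)=\frac1{|E|}\int_EG(\psi)\qquad\text{for all }G\in C_c(\R).
\]
The rearrangement $\psi^*$ is the nondecreasing function on $(0,1)$ having the same distribution as $\psi$ has under the normalized measure of $E$.
\end{defn}

For a matrix or a compact operator $X$, the singular values are $\sigma_1\ge\sigma_2\ge\dots$. The eigenvalues $\rho_k$ are repeated by algebraic multiplicity and ordered by decreasing modulus. The number $\|\wedge^kX\|=\sigma_1\cdots\sigma_k$ is the largest factor by which $X$ multiplies $k$-dimensional volumes. Weyl's inequality states that $|\rho_1\cdots\rho_k|\le\sigma_1\cdots\sigma_k$ \cite{GK}.

Throughout, $D\subset\R^d$, $d\ge2$, is a bounded connected open set with $C^\infty$ boundary. We put $\mathcal X=C^\infty(\mathbb I\times\overline D;\R^d)$, where $\mathbb I=[0,1]$ or, in the periodic case, $\mathbb I=\R/\Z$.

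\begin{defn}
A \emph{motion} is a map $\Phi\in\mathcal X$ such that every $\Phi_t=\Phi(t,\cdot)$ is an embedding. We set $\Omega_t=\Phi_t(D)$. A property holds for \emph{almost every motion} if there is a compactly supported Borel probability measure on $\mathcal X$ for which every translate of the set of motions violating the property is a null set.
\end{defn}

This is the notion of prevalence \cite{HSY}. In particular, the motions with such a property are dense among all motions in the $C^\infty$ topology. Statements which do not mention periodicity hold for both choices of $\mathbb I$.

We use one measure for all our results. Fix $\chi\in C_c^\infty((-2,2)^{1+d})$ with $0\le\chi\le1$ and $\chi=1$ on $[-1,1]^{1+d}$. Let $e_1,\dots,e_d$ be the canonical basis of $\R^d$, and set
\begin{equation}\label{probe}
\xi(t,y)=\sum_{j\ge3}\ \sum_{p\in\Z^{1+d}}\ \sum_{l=1}^d\omega_{j,p,l}\,\chi\bigl(2^j(t,y)-p\bigr)\,e_l .
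\end{equation}
The \emph{coefficients} $\omega_q$, $q=(j,p,l)$, are independent and uniform in $[-\alpha_j,\alpha_j]$, with $\alpha_j=j^{-j}$. In the periodic case the bumps are periodized and the time index of $p$ is taken modulo $2^j$. We call $j$ the \emph{level} and $r=2^{-j}$ the \emph{scale}. We write $\chi_q$ for the bump and $\partial_q=\partial/\partial\omega_q$.

Since $\alpha_j$ tends to zero faster than every power of $r$, the law of $\xi$ is compactly supported in $\mathcal X$. The $d$ coefficients of level $j$ \emph{attached} to a point $(t,y)$ are those for which $p$ is a lattice point nearest to $2^j(t,y)$. In the maximum norm, their bump equals $1$ within distance $r/2$ of $(t,y)$ and vanishes beyond distance $3r$.

Fix $\Phi^0\in\mathcal X$. The set of $\omega$ for which $\Phi=\Phi^0+\xi$ is a motion is open in the product topology. By Fubini's theorem, it is therefore enough to prove almost sure statements in the following setting, assumed from now on: \emph{the coefficients of level less than some $j_0$ are frozen, and all values of the other coefficients give motions.} These motions form a compact set. The positive constants $C,c$ depend only on this set and on the function $\beta$ below. Subspaces depending on the motion are always chosen measurably.

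\begin{lem}\label{lem:small}
Let $\omega_q$ have level $j$, and let $Y$ be a complex function of $\omega$, of class $C^2$ in $\omega_q$, with $|\partial_q^2Y|\le B$. Conditionally on the other coefficients,
\[
\PP\bigl(|Y|\le\eta,\ |\partial_qY|\ge\kappa\bigr)\le\Bigl(\frac2{\alpha_j}+\frac{8B}\kappa\Bigr)\frac\eta\kappa .
\]
\end{lem}

\begin{proof}
Cut $[-\alpha_j,\alpha_j]$ into at most $1+4\alpha_jB/\kappa$ intervals of length at most $\kappa/(2B)$. If one of them contains a point where $|\partial_qY|\ge\kappa$, then the component of $Y$ in a suitable direction has derivative at least $\kappa/2$ on that interval. There $|Y|\le\eta$ holds on a set of length at most $4\eta/\kappa$.
\end{proof}

\section{Reduced Toeplitz matrices and solution operators}\label{sec:ops}

Let $\V_n(t)=\{i\in\Z^d:i/n\in\Omega_t\}$, so that $\#\V_n(t)=|\Omega_t|n^d+O(n^{d-1})$. For a finite set $\V\subset\Z^d$, the reduced Toeplitz matrix $T_\V(f)=(\hat f_{i-i'})_{i,i'\in\V}$ has $2d$ on the diagonal and $-1$ for each pair of neighboring nodes. We consider
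\begin{equation}\label{scheme}
A_n(t)=T_{\V_n(t)}(f)+\operatorname{diag}\Bigl(\beta\bigl(n\dist(i/n,\partial\Omega_t)\bigr)\Bigr)_{i\in\V_n(t)},
\end{equation}
where $\beta$ is any fixed function such that
\begin{equation}\label{beta}
\beta\in C^2([0,1]),\qquad\beta'<0\ \text{ on }[0,1],\qquad\beta=0\ \text{ on }[1,\infty).
\end{equation}
An example is $\beta(x)=(1-x)/(x+\epsilon)$ on $[0,1]$, with $\epsilon>0$. It regularizes the term $(1-x)/x$ which linear extrapolation of the boundary condition produces in one dimension \cite{Gibou}. The function $\beta$ may be arbitrarily small, but the plain truncation $\beta\equiv0$ of \cite{ASST} is not covered.

In \eqref{ode}, the component of a node which leaves the domain is discarded, and a node which enters starts from zero. We denote the solution matrices by $S_n(b,a)$ and put $S_n=S_n(1,0)$. By Lemma \ref{lem:cross}, for almost every motion there are finitely many crossings, so these matrices are well defined.

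We have $0\le A_n(t)\le C$, and the diagonal term has rank $O(n^{d-1})$. Hence $\{A_n(t)\}_n\sim_\lambda(f,[-\pi,\pi]^d)$ for each $t$ \cite{Barb}. The function $f^*$ is continuous and strictly increasing. If $E_{n,k}(t)$ is the sum of the $k$ smallest eigenvalues of $A_n(t)$, it follows that
\begin{equation}\label{frozen}
n^{-d}E_{n,\lceil sn^d\rceil}(t)\longrightarrow\mathcal E(s,t):=\int_0^sf^*(x/|\Omega_t|)\,dx,\qquad0<s<|\Omega_t| .
\end{equation}

We turn to \eqref{heat}. Its solutions are called \emph{forward}. Those of $-\partial_tw=\Delta w$ with the same boundary condition are called \emph{backward}. The solution operators $S(b,a):L^2(\Omega_a)\to L^2(\Omega_b)$ are contractions, and $S=S(1,0)$. Their adjoints propagate backward solutions, since $\langle u(t),w(t)\rangle$ is constant. We use standard parabolic regularity freely \cite{LSU}. In particular, each derivative of $u$ is bounded at time $a+\tau$, up to the boundary, by $C\tau^{-C}\|u(a)\|$.

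Let $\lambda_k(t)\asymp k^{2/d}$ be the Dirichlet eigenvalues of $\Omega_t$, and let $\DQ(u)=\|\nabla u\|^2/\|u\|^2$. The next lemma is the classical Dirichlet quotient argument \cite{AN}.

\begin{lem}\label{lem:energy}
We have $|\lambda_k(t)-\lambda_k(t')|\le C|t-t'|\lambda_k(t)$. A nonzero forward solution satisfies
\[
\frac d{dt}\log\|u\|=-\DQ(u),\qquad\DQ(u(b))\le e^{C(b-a)}\DQ(u(a))\quad(a\le b).
\]
The same holds for backward solutions with time reversed. In particular, $S(b,a)$ and its adjoint are injective.
\end{lem}

\begin{proof}
The unitary map $u\mapsto|\det\nabla\Phi_t|^{1/2}u\circ\Phi_t$ turns $\|\nabla u\|^2$ into a form $\mathfrak a_t$ on $H^1_0(D)$ with $|\partial_t\mathfrak a_t|\le C\mathfrak a_t$. The min-max principle gives the first claim, and integration by parts gives the identity for $\log\|u\|$.

The time derivative of the transformed solution corresponds to $\Delta u+R$, with $\|R\|\le C\|\nabla u\|$. The function $Z=-\Delta u-\DQ(u)u$ is orthogonal to $u$. Therefore
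\[
\|u\|^2\frac d{dt}\DQ(u)\le-2\|Z\|^2+2\|R\|\|Z\|+C\|\nabla u\|^2\le C\|\nabla u\|^2 .\qedhere
\]
\end{proof}

Finally we recall the two-sphere one-cylinder inequality of Escauriaza, Fern\'andez and Vessella. We apply it to real and imaginary parts.

\begin{thm}[{\cite[Theorem 2]{EFV}}]\label{thm:efv}
Let $Q=[-16,0]\times B_4$, in any space dimension. Let $\mathbf g$ be a real, symmetric, uniformly elliptic matrix which is Lipschitz for the parabolic distance, and let $|\partial_tu-\operatorname{div}(\mathbf g\nabla u)|\le M(|u|+|\nabla u|)$ in $Q$. There is $N_0$, depending only on $M$, the dimension and the bounds on $\mathbf g$, such that for $0<r\le1/2$
\[
\int_{B_1}u(0,x)^2dx\le\Bigl(\int_{B_r}u(0,x)^2dx\Bigr)^{\vartheta}\Bigl(N_0\int_Qu^2\Bigr)^{1-\vartheta},\qquad\vartheta=\frac1{1+N_0\log(1/r)} .
\]
\end{thm}

\section{Main results}\label{sec:main}

Recall $F$ and $v_*$ from \eqref{law}, and set $F=+\infty$ on $[v_*,\infty)$.

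\begin{thm}\label{thm:discrete}
Let $A_n(t)$ be given by \eqref{scheme}--\eqref{beta}. For almost every motion, \eqref{law} holds for all $s\in(0,v_*)$, and
\[
\bigl\{(S_n^*S_n)^{1/(2n^2)}\bigr\}_n\sim_\lambda\bigl(e^{-F},(0,|\Omega_0|)\bigr).
\]
For almost every periodic motion, \eqref{law} also holds with $|\rho_k(S_n)|$ in place of $\sigma_k(S_n)$.
\end{thm}

\begin{thm}\label{thm:weyl}
For almost every motion, the Weyl law \eqref{weyl} holds.
\end{thm}

\begin{thm}\label{thm:floquet}
For almost every periodic motion the following statements hold.
\begin{itemize}
\item[a)] There are infinitely many Floquet multipliers $\rho_k=\rho_k(S)\ne0$, and
\[
-\log|\rho_k|=\mathcal W\,k^{2/d}+O\bigl(k^{3/(2d)}\log k\bigr).
\]
\item[b)] For every large integer $\ell$ there is $\mu_\ell\in[\ell,\ell+1]$ such that the Riesz projection $\Pi_\ell$ of the multipliers with $|\rho_k|>e^{-\mu_\ell}$ satisfies
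\[
\|S-S\Pi_\ell\|\le\exp\bigl(-\ell+C\sqrt\ell\log^2\ell\bigr).
\]
\item[c)] For $t\ge1$, every solution is the $L^2$ limit of the finite Floquet sums $S(t,0)\Pi_\ell u(0)$. The root vectors of $S$ span a dense subspace of $L^2(\Omega_0)$. No nonzero solution decays faster than every exponential.
\end{itemize}
\end{thm}

\subsection{A transversality tool}\label{ssec:tool}

This subsection applies both to \eqref{ode} and to \eqref{heat}. A \emph{window} is an interval $[a,a+\tau]\subset[0,1]$. Let $H$ and $H'$ be the state spaces at its two ends, and let $K:H\to H'$ be the solution operator, so that $\|K\|\le1$. A coefficient is \emph{inner} if its bump is supported in $(a,a+\tau)\times\R^d$.

\begin{defn}
A closed subspace $\G\subset H'\times H$ is \emph{admissible} if it is determined by the motion outside $(a,a+\tau)$ and the operator $L:\G\to H'$, $L(g',g)=g'-Kg$, is Fredholm of index zero.
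\end{defn}

Our aim is the estimate
\begin{equation}\label{T}
\|g'-Kg\|\ge\eta\,\|(g',g)\|\qquad\text{for all }(g',g)\in\G .
\end{equation}
It will be used for two admissible subspaces.
\begin{itemize}
\item[(i)] $\G=W^\perp\times U$, where $U\subset H$ and $W\subset H'$ have the same finite dimension and are determined by the motion outside the window. With $P_W$ the orthogonal projection on $W$, \eqref{T} gives $\|P_WKg\|\ge\eta\|g\|$ for $g\in U$.
\item[(ii)] In the periodic case let $a=0$, let $M'$ be the solution operator from $\tau$ to $1$, and let $\G=\{(g',zM'g'):g'\in H'\}$ with $z\in\C$. The solution operator over a period is $M=M'K$. Since $(I-zM)^{-1}=I+zM'(I-zKM')^{-1}K$, \eqref{T} gives $\|(I-zM)^{-1}\|\le1+1/\eta$.
\end{itemize}
Since the index is zero, if \eqref{T} fails there are unit vectors $(g',g)\in\G$ and $w\in H'$ with
\begin{equation}\label{null}
\|L(g',g)\|<\eta,\qquad\|L^*w\|<\eta .
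\end{equation}
For $\eta\le1/4$ they satisfy $\|g\|\ge1/2$. The next lemma is a spectral averaging estimate in the spirit of \cite{We,AM}.

\begin{lem}\label{lem:wegner}
Let $\G$ be admissible, and let $\mathcal N$ be a finite set of inner coefficients of level $j$. Assume that for each $q\in\mathcal N$ there is an operator $R_q$ of rank at most one, not depending on $\omega_q$, with $\|\partial_qK-R_q\|\le\varepsilon$. Put $\eta=\alpha_j\varepsilon$. Consider the event that some unit vectors satisfy \eqref{null} and
\[
|\langle\partial_qK\,g,w\rangle|\ge\kappa\qquad\text{for some }q\in\mathcal N .
\]
Conditionally on the coefficients outside $\mathcal N$, it has probability at most $16\,\#\mathcal N\,\varepsilon/\kappa$.
\end{lem}

\begin{proof}
We may assume $\varepsilon\le\kappa/2$. Fix $q$ and all the coefficients except $v=\omega_q$. Replacing $K$ by $K|_{v=0}+vR_q$ changes it by at most $\eta$. It turns $L$ into an operator $L_v=L_0+v\langle\cdot,\psi\rangle\phi$, with $\psi\in\G$ and $\phi\in H'$. Put $\delta=2\eta$. On the event for this $q$, there are unit vectors $x,w$ with
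\[
\|L_vx\|\le\delta,\qquad\|L_v^*w\|\le\delta,\qquad|\langle x,\psi\rangle\langle\phi,w\rangle|\ge\kappa/2 .
\]
So we may assume $\phi,\psi\neq0$. Define $B(y_1,y_2)=(y_1\phi,y_2\psi)$ for $y\in\C^2$, and
\[
\mathcal H_v=\begin{pmatrix}0&L_v\\L_v^*&0\end{pmatrix},\qquad J=\begin{pmatrix}0&1\\1&0\end{pmatrix},\qquad G_v=B^*(\mathcal H_v-\mathrm i\delta)^{-1}B .
\]
The off-diagonal entries of $G_v$ are conjugate. The diagonal ones are $\mathrm i\gamma_1$ and $\mathrm i\gamma_2$, where
\[
\gamma_1=\delta\langle(L_vL_v^*+\delta^2)^{-1}\phi,\phi\rangle>0,\qquad\gamma_2=\delta\langle(L_v^*L_v+\delta^2)^{-1}\psi,\psi\rangle>0 .
\]
Hence $|\det G_v|\ge\gamma_1\gamma_2$. By the Cauchy--Schwarz inequality, $|\langle\phi,w\rangle|^2\le2\delta\gamma_1$ and $|\langle x,\psi\rangle|^2\le2\delta\gamma_2$. On the event we therefore have $|\det G_v^{-1}|\le(4\delta/\kappa)^2$.

Since $\mathcal H_v=\mathcal H_0+vBJB^*$, the resolvent identity gives $G_v^{-1}=G_0^{-1}+vJ$. So $\det G_v^{-1}$ is a quadratic polynomial in $v$ with leading coefficient $-1$, and $v$ lies within $4\delta/\kappa$ of one of its two roots. This has probability at most $16\delta/(2\alpha_j\kappa)=16\varepsilon/\kappa$.
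\end{proof}

The passage from singular values to eigenvalues rests on the following lemma.

\begin{lem}\label{lem:det}
Let $X$ be of trace class, with $\|(I-X)^{-1}\|\le R$ and $R\ge2$. Then
\[
0\le\sum_k\log^+\sigma_k-\sum_k\log^+|\rho_k|\le C\log R\,\sum_k\min(1,\sigma_k)+\sum_k\min(1,|\rho_k|).
\]
\end{lem}

\begin{proof}
The first inequality follows from Weyl's. Let $Z=(I-X)(I+X^*X)^{-1/2}$. Then $\|Z\|\le2$ and $\|Z^{-1}\|\le3R$, and the trace norm of $Z-I$ is at most $2\sum\min(1,\sigma_k)$. The eigenvalues $x_k$ of $Z^*Z-I$ thus satisfy $\sum|x_k|\le6\sum\min(1,\sigma_k)$ and $\log(1+x_k)\ge-C|x_k|\log R$. Hence
\begin{align*}
\log|\det(I-X)|&=\tfrac12\sum\log(1+\sigma_k^2)+\tfrac12\sum\log(1+x_k)\\
&\ge\sum\log^+\sigma_k-C\log R\,\sum\min(1,\sigma_k).
\end{align*}
On the other hand, $\log|\det(I-X)|=\sum\log|1-\rho_k|$, and $\log|1-\rho|\le\log^+|\rho|+\min(1,|\rho|)$.
\end{proof}

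\subsection{The symbol of the solution matrices}

Let $\sd(t,x)$ be the signed distance to $\partial\Omega_t$, positive inside, smoothly truncated outside a fixed collar. For $x$ near the boundary, let $\Phi_t(y)$ be the nearest boundary point and $\nu$ the outer normal there. Then
\begin{equation}\label{ddist}
\partial_q\sd(t,x)=\chi_q(t,y)\,e_l\cdot\nu,\qquad|\partial_q^2\sd|\le Cr^{-2},
\end{equation}
because $\partial_qy=O(r^{-1})$ by the implicit function theorem. One of the finitely many coefficients of level $j_0$ satisfies $|\partial_q\sd|\ge d^{-1/2}$. By Lemma \ref{lem:small}, for all $t,x$ and for small $|b|$ and $\eta$,
\begin{equation}\label{dens}
\PP\bigl(|\sd(t,x)-b|\le\eta\bigr)\le C\eta .
\end{equation}

\begin{lem}\label{lem:cross}
Almost surely, for all large $n$, in every time interval of length $\delta\ge1/n$ there are at most $C\delta n^d$ pairs $(t,i)$ with $i/n\in\partial\Omega_t$.
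\end{lem}

\begin{proof}
If $\sd(\cdot,i/n)$ has $d+3$ zeros in $[m/n,(m+1)/n]$, then $|\sd(m/n,i/n)|\le Cn^{-d-3}$ by Rolle's theorem. There are $O(n^{d+1})$ relevant pairs $(m,i)$. By \eqref{dens} and the Borel--Cantelli lemma, this does not happen for large $n$. In each such interval the boundary meets only $O(n^{d-1})$ nodes.
\end{proof}

Every grid is contained in arbitrarily fine ones, so the number of crossings is almost surely finite for all $n$.

\begin{prop}\label{prop:disc}
Consider \eqref{ode} on a window of length $\tau=n^{-d-4}$, and let $\G$ be admissible. For large $n$, \eqref{T} holds with $\eta=\exp(-Cn\log^3n)$, outside an event of probability at most $Cn^{-3}$.
\end{prop}

\begin{proof}
\emph{Step 1: geometry.} Let $\gamma=n^{-d-2}$. By \eqref{dens}, outside an event of probability $Cn^{-3}$ all the numbers $n\sd(a,i/n)$ are at distance at least $2\gamma$ from $\{0,1\}$. They change by $o(\gamma)$ when we move the time within the window or modify the coefficients of level at least $n$. So we freeze the levels below $n$ and assume that the distance is at least $\gamma$ throughout the window, whatever the other coefficients are.

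The set $\V$ of nodes is then constant in the window. Let $N=\#\V$. Call a node \emph{active} if $n\sd<1$. The correction in \eqref{scheme} lives on the active nodes, and every node with a neighbor outside $\V$ is active. If $x,x'$ are the boundary points nearest to two active nodes $i\ne i'$, then $1\le|i-i'|\le1-2\gamma+2n|x-x'|$. Thus
\begin{equation}\label{sep}
|x-x'|\ge\gamma/n .
\end{equation}

Any two nodes are joined in $\V$ by a lattice path of length at most $Cn$. Indeed, boundedly many steps in the coordinate direction closest to the inner normal lead to depth $2\sqrt d/n$. Two such points are joined by a curve of bounded length staying at least at that depth, and a lattice path can follow it.

\emph{Step 2: two deterministic bounds.} Fix $C_0$, and let $[t_1,t_2]$ be a subinterval of the window with $h=n^2(t_2-t_1)\ge n^{-C_0}$. We claim that, for $\kappa=n^{-C_1n}$ with $C_1$ large,
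\begin{equation}\label{obs}
S_n(t_2,t_1)_{i'i}\ge\kappa\quad\text{for all }i,i',\qquad\max_{i\text{ active}}\ \max_{[t_1,t_2]}|u_i|\ge4\kappa\|u(t_1)\|
\end{equation}
for every solution $u$. The off-diagonal entries of $-A_n$ are $0$ or $1$ and its diagonal is bounded. So $S_n(t_2,t_1)_{i'i}\ge c\,h^p/p!$, where $p\le Cn$ is the length of a path from $i$ to $i'$. This gives the first bound.

For the second, let $\|u(t_1)\|=1$, let $\mathfrak m$ be the maximum, and put $T=T_\V(f)$. By Duhamel's formula, $\tilde u(x)=e^{-xT}u(t_1)$ is bounded by $CN\mathfrak m$ on the active nodes for $0\le x\le h$.

If $i$ is not active, then $i'=i-e_1\in\V$. For any vector $z$, the row $i'$ of $T$ expresses $z_i$ through $(Tz)_{i'}$ and entries of $z$ with smaller first coordinate than $i$. The coefficients have total modulus at most $4d$. Induction on the first coordinate gives, with an integer $p_0\asymp n$,
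\[
\|z\|\le e^{Cn}\max_{p\le p_0}\ \max_{i\text{ active}}|(T^pz)_i| .
\]
Hence $|\tilde u_i^{(p)}(0)|\ge e^{-Cn}$ for some active $i$ and some $p\le p_0$. Now compare $\tilde u_i$ with its Taylor polynomial of degree $2p_0$. The coefficients of a polynomial of that degree are at most $C^{p_0}$ times its maximum modulus on $[0,1]$. Since $h\le1$ and $0\le T\le4d$,
\[
\max_{[0,h]}|\tilde u_i|\ge e^{-Cn}\frac{h^{p_0}}{p_0!}-\frac{(4dh)^{2p_0+1}}{(2p_0+1)!}\ge n^{-Cn}.
\]
This proves \eqref{obs}.

\emph{Step 3: the effect of one coefficient.} Let $j\ge n$ and $r=2^{-j}$, and freeze the levels below $j$. Let $i$ be active, and let $t_1+3r<t<t_2-3r$, with $t_1,t_2$ in the window. Let $\Phi_t(y)$ be the boundary point nearest to $i/n$ when the remaining coefficients vanish. These coefficients move $y$ by $o(r)$.

Let $q$ be one of the $d$ coefficients of level $j$ attached to $(t,y)$; we say that it is attached to $(t,i)$. By \eqref{ddist} and \eqref{sep}, it affects only the diagonal entry of $i$. Thus $\partial_qA_n(t')=b_q(t')\mathbf e_i\mathbf e_i^T$, where $\mathbf e_i$ is the coordinate vector of $i$. The function $b_q$ is supported in $|t'-t|\le3r$ and satisfies $|b_q|\le Cn$ and $|\partial_qb_q|\le Cn^2r^{-2}$.

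Put $m_q=n^2\int b_q$. By \eqref{beta}, $|m_q|\ge r$ for at least one of the $d$ coefficients. Duhamel's formula yields
\begin{equation}\label{kick}
\begin{gathered}
\bigl\|\partial_qS_n(t_2,t_1)+m_q\,S_n(t_2,t)\mathbf e_i\mathbf e_i^TS_n(t,t_1)\bigr\|\le Cn^5r^2,\\
\|\partial_q^2S_n(t_2,t_1)\|\le r^{-2}.
\end{gathered}
\end{equation}

\emph{Step 4: one node sees all solutions.} Fix an active node $o$ and put $m=12N$. Cut the window into $2m$ equal slots. Let $a_1<\dots<a_m$ be the right ends of the odd slots. Take $\kappa$ from Step 2 for intervals at least as long as a third of a slot. Choose $j$ with $\kappa^3/2<r\le\kappa^3$, and put $\eta_1=\alpha_j^4$. Then $\log(1/\eta_1)\le Cn\log^2n$.

We claim that, outside an event of probability $e^{-n}$, every solution with $\|u(a)\|=1$ satisfies
\begin{equation}\label{half}
|u_o(a_p)|\ge\eta_1\qquad\text{for more than $m/2$ indices }p .
\end{equation}
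Freeze the levels below $j$, and fix $u(a)$ and $p$. We have $\|u\|\ge1/2$ in the window. Fix a $\kappa^2$-net of the middle third of the slot ending at $a_p$. By \eqref{obs}, there are an active node $i$ and a time $t$ of the net with $|u_i(t)|\ge\kappa$. Moreover $S_n(a_p,t)_{oi}\ge\kappa$. By \eqref{kick}, a coefficient attached to $(t,i)$ satisfies $|\partial_qu_o(a_p)|\ge r\kappa^2/2$.

There are at most $dN\kappa^{-2}$ candidates for $q$. We apply Lemma \ref{lem:small} to each of them. Conditionally on all the other coefficients,
\[
\PP\bigl(|u_o(a_p)|\le2\eta_1\bigr)\le r^{-C}\alpha_j^{-1}\eta_1\le\eta_1^{1/2}.
\]
The candidates are supported in their slot, so they do not affect the earlier values $u_o(a_{p'})$. Hence the probability that $|u_o(a_p)|\le2\eta_1$ for $m/2$ indices is at most $2^m\eta_1^{3N}$.

The unit sphere of $\C^N$ has an $\eta_1$-net with at most $(3/\eta_1)^{2N}$ points, and the solution matrices are contractions. A union bound proves \eqref{half}. Reversing time and using the even slots, we get the same statement for all adjoint solutions $w(t)=S_n(a+\tau,t)^*w$ with $\|w\|=1$.

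\emph{Step 5: conclusion.} Now choose a new level $j$ with $\eta_1^3/2<r\le\eta_1^3$, and freeze the lower levels. Let $\mathcal N$ consist of the $dm$ coefficients attached to the pairs $(a_p,o)$. By \eqref{kick}, Lemma \ref{lem:wegner} applies with $\varepsilon=n^6r^2$, taking for $R_q$ the rank-one approximation at $\omega_q=0$.

Suppose that both statements of Step 4 hold and that \eqref{T} fails for $\eta=\alpha_j\varepsilon$. Take $g,w$ as in \eqref{null}. Some index $p$ is good in \eqref{half} for both $g/\|g\|$ and $w$. Hence $|\langle\partial_qKg,w\rangle|\ge r\eta_1^2/4$ for some $q\in\mathcal N$. By Lemma \ref{lem:wegner}, this has probability at most $Cmn^6\eta_1\le e^{-n}$. Finally, $\log(1/\eta)\le Cj\log j\le Cn\log^3n$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:discrete}]
Fix a rational $s\in(0,v_*)$ and put $k=\lceil sn^d\rceil$. Let $P(t)$ be the orthogonal projection on a subspace transported by \eqref{ode}. Between crossings, the logarithm of the volume in this subspace has derivative $-n^2\tr(A_nP)$. Crossings do not increase volumes. By \eqref{frozen} and dominated convergence,
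\begin{equation}\label{upper}
\limsup_{n\to\infty}n^{-d-2}\log\|\wedge^kS_n\|\le-\int_0^1\mathcal E(s,t)\,dt=-\int_0^sF .
\end{equation}

Next consider an interval $[a,b]$ of length $\delta\ge1/n$, with $\delta$ small compared with $v_*-s$. Consider the solutions which vanish at each node at the moments when it leaves. By Lemma \ref{lem:cross}, they form a subspace of codimension at most $C\delta n^d$. They lose no norm at crossings, so $\sigma_k(S_n(b,a))\ge e^{-Cn^2\delta}$.

Among these solutions, those which start in the span of the first $k$ eigenvectors of $A_n(a)$ form a space of dimension $k'\ge k-C\delta n^d$. For this space, $\tr(A_nP)$ is at most $E_{n,k}(a)$ at time $a$, and it is continuous at crossings. Between crossings, with $\|\cdot\|_F$ the Frobenius norm,
\[
\frac d{dt}\tr(A_nP)=\tr(A_n'P)-2n^2\|(I-P)A_nP\|_F^2\le Cn^d,
\]
since $A_n'$ is diagonal with $O(n^{d-1})$ nonzero entries of size $O(n)$. This bounds the product of the first $k'$ singular values from below. Using the previous bound for the other $k-k'$, we obtain
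\begin{equation}\label{short}
\log\|\wedge^kS_n(b,a)\|\ge-n^2\delta\bigl(E_{n,k}(a)+C\delta n^d\bigr).
\end{equation}

Fix a large integer $m$, let $t_p=p/m$, and consider the windows $[t_p-\tau,t_p]$, $0<p<m$. For one of them, let $Y=S_n(t_p-\tau,0)$. Let $X$ be the solution matrix from $t_p$ to the beginning of the next window, or to time $1$ for the last one. Let $U$ be spanned by the first $k$ left singular vectors of $Y$, and $W$ by the first $k$ right singular vectors of $X$. By Proposition \ref{prop:disc} in case (i) and the Borel--Cantelli lemma, almost surely for large $n$,
\[
\|\wedge^k(XKY)\|\ge\|\wedge^kX\|\,\bigl|\det(P_WK|_U)\bigr|\,\|\wedge^kY\|\ge\eta^k\|\wedge^kX\|\,\|\wedge^kY\| .
\]
Here $k\log\eta=o(n^{d+2})$. We iterate this inequality and use \eqref{short} and \eqref{frozen}, which gives
\[
\liminf_{n\to\infty}n^{-d-2}\log\|\wedge^kS_n\|\ge-\frac1m\sum_{p=0}^{m-1}\mathcal E(s,t_p)-\frac Cm .
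\]
Letting $m\to\infty$, we see that the limit in \eqref{upper} exists and equals $-\int_0^sF$.

The numbers $-n^{-2}\log\sigma_k$ increase with $k$, and $F$ is continuous on $(0,v_*)$. Taking difference quotients in $s$ gives \eqref{law} for every $s\in(0,v_*)$. Since $\operatorname{rank}S_n\le v_*n^d+O(n^{d-1})$, the distribution result follows.

In the periodic case, apply Proposition \ref{prop:disc} in case (ii), with $z=e^{\mu n^2}$ and $\mu$ rational. By Lemma \ref{lem:det} for $zS_n$, almost surely
\[
\sum_k\bigl(\mu+n^{-2}\log|\rho_k|\bigr)^+=\sum_k\bigl(\mu+n^{-2}\log\sigma_k\bigr)^++O(n^{d-1}\log^3n).
\]
After division by $n^d$, these convex functions of $\mu$ converge to $\int_0^{v_*}(\mu-F)^+$, which is $C^1$. So their one-sided derivatives, which are the normalized counting functions, converge as well. As $F$ is continuous and strictly increasing, \eqref{law} follows for $|\rho_k|$.
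\end{proof}

\subsection{The Weyl law for the heat equation}

In this subsection $\Lambda$ is large and the windows have length $\tau=1/\Lambda$.

\begin{defn}
A forward solution on the window is \emph{tame} if it extends to a nonzero forward solution on $[a-1/4,a+\tau]$ with $\DQ\le\Lambda$. The extension may be taken for the given motion, or for the one obtained by keeping the domain at rest before some time $a'\le a$. Tame backward solutions are defined by reversing time. A vector in $H$, respectively $H'$, is tame if the forward, respectively backward, solution issuing from it is tame.
\end{defn}

By Lemma \ref{lem:energy}, a nonzero solution is tame if it starts at a time $a'\le a$ from a combination of eigenfunctions with eigenvalues at most $c\Lambda$. Indeed, such a combination can be continued to the past in the domain at rest.

The next estimate is of Donnelly--Fefferman type \cite{DF}, and its proof uses the device of an extra variable \cite{Lin}.

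\begin{lem}\label{lem:doubling}
Let $u$ be tame, let $t_0$ lie in the window, and let $\|u(t_0)\|=1$. Then
\[
[u]_{x,r}:=\|u(t_0)\|_{L^2(B_r(x)\cap\Omega_{t_0})}\ge r^{C\sqrt\Lambda}\qquad\text{for }x\in\overline\Omega_{t_0},\ 0<r\le1/2 .
\]
\end{lem}

\begin{proof}
The function $\tilde u(t,x,z)=e^{\Lambda(t-t_0)+\sqrt\Lambda z}u(t,x)$ solves the heat equation in $d+1$ space variables. By Lemma \ref{lem:energy}, its $L^2$ norm on $\{t_0-1/4\le t\le t_0,\ |z|\le1\}$ is at most $Ce^{\sqrt\Lambda}$.

Near the boundary we use the coordinates given by the nearest boundary point and by $\sd$. The boundary becomes the fixed hyperplane $\sd=0$. The principal part has no mixed normal-tangential terms, and the lower order coefficients are bounded. So the odd reflection of $\tilde u$ satisfies the hypotheses of Theorem \ref{thm:efv}. Away from the boundary no change of variables is needed.

We apply that theorem on cylinders of a small fixed size. It gives $r_0>0$ such that
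\begin{equation}\label{three}
[u]_{x,2r_0}\le e^{C\sqrt\Lambda}\,[u]_{x,r}^{\,1/(C\log(1/r))}\qquad\text{for }x\in\overline\Omega_{t_0},\ r\le r_0 .
\end{equation}
For some $x$ we have $[u]_{x,r_0}\ge c$. Using \eqref{three} with $r=r_0$ along a chain of boundedly many points, we get $[u]_{x,r_0}\ge e^{-C\sqrt\Lambda}$ for all $x$. One more application of \eqref{three} ends the proof.
\end{proof}

Let $\Sigma=\{(t,x):x\in\partial\Omega_t\}$. For $P=(t_0,x_0)\in\Sigma$, put $Q_r(P)=(t_0-r^2,t_0+r^2)\times B_r(x_0)$. Extend $u$ by zero outside the domain, and set
\[
m_u(P,r)=\sup_{\Sigma\cap Q_r(P)}|\partial_\nu u|,\qquad\M_u(P,r)=r^{-1}\sup_{Q_r(P)}|u| .
\]
We need the usual H\"older stability for lateral Cauchy data, in the following form.

\begin{lem}\label{lem:cauchy}
There is $\vartheta\in(0,1)$ such that every solution in $Q_r(P)$, $r\le c$, satisfies
\[
\M_u(P,r/32)\le C\,m_u(P,r)^\vartheta\bigl(m_u(P,r)+\M_u(P,r)\bigr)^{1-\vartheta}.
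\]
\end{lem}

\begin{proof}
Rescale to $P=0$ and $r=1$, and write $m,\M$ for the two quantities on the right. The boundary is now almost flat and almost at rest. The extended function solves $(\partial_t-\Delta)u=\partial_\nu u\,d\sigma_t$, where $d\sigma_t$ is the surface measure. Let $u_1$ solve the same equation in $Q_1$, with zero data on the parabolic boundary. The trace and energy inequalities give $\sup_t\|u_1(t)\|\le Cm$. The difference $u-u_1$ is caloric in $Q_1$.

Let $x'=\nu(0)/16$. The ball $B_{1/32}(x')$ stays outside the domain, so $u-u_1$ has norm at most $Cm$ there. We apply Theorem \ref{thm:efv} with center $x'$ and radii $1/32$, $1/8$, $1/2$. This gives
\[
\|u(t)\|_{L^2(B_{1/16})}\le Cm^\vartheta(m+\M)^{1-\vartheta}\qquad\text{for }|t|\le1/2 .
\]
Since $|u|$ is subcaloric, the mean value inequality concludes the proof.
\end{proof}

\begin{lem}\label{lem:product}
Let $u$ and $w$ be tame forward and backward solutions with $\|u(a)\|=\|w(a+\tau)\|=1$. There is $P\in\Sigma$, in the middle third of the window, with $|\partial_\nu u(P)\,\partial_\nu w(P)|\ge\Lambda^{-C\sqrt\Lambda}$.
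\end{lem}

\begin{proof}
Both norms stay in $[1/e,1]$ in the window. In its middle half, $u$, $w$ and their first two derivatives are bounded by $\Lambda^C$. By Lemmas \ref{lem:doubling} and \ref{lem:cauchy}, for $P$ in the middle third,
\begin{equation}\label{flux}
m_u(P,r)\ge r^{C\sqrt\Lambda},\qquad m_w(P,r)\ge r^{C\sqrt\Lambda}\qquad(r\le1/\Lambda).
\end{equation}
So there is a point, within time $\Lambda^{-2}$ of the center of the window, where $|\partial_\nu u|\ge\Lambda^{-C\sqrt\Lambda}$.

Put $r_1=\Lambda^{-2}$. As long as the cylinder $Q_{r_1}$ around the current point contains a point where $|\partial_\nu u|$ is more than twice as large, we move there. This stops after $O(\sqrt\Lambda\log\Lambda)$ steps, still well inside the middle third. We reach a point $P$ with
\[
m_0:=|\partial_\nu u(P)|\ge\Lambda^{-C\sqrt\Lambda},\qquad m_u(P,r_1)\le2m_0 .
\]

Let $x_p=\log(2+\M_u(P,32^{-p}r_1)/m_0)$. Then $x_0\le C\sqrt\Lambda\log\Lambda$, and Lemma \ref{lem:cauchy} gives $x_{p+1}\le C+(1-\vartheta)x_p$. After $O(\log\Lambda)$ steps we find a radius $r_2\ge\Lambda^{-C}$ with $\M_u(P,r_2)\le Cm_0$. By the boundary Schauder estimates at scale $r_2$, we have $|\partial_\nu u|\ge m_0/2$ on $\Sigma\cap Q_{cr_2}(P)$. It remains to apply \eqref{flux} to $w$ on this cylinder.
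\end{proof}

\begin{prop}\label{prop:cont}
Let $\G$ be admissible, and assume that
\begin{itemize}
\item $g$ is tame whenever $0\neq(g',g)\in\G$ and $\|g'\|\le2\|g\|$;
\item $w$ is tame whenever $0\ne(w,w')\in\G^\perp$ and $\|w'\|\le2\|w\|$.
\end{itemize}
For large $\Lambda$, \eqref{T} holds with $\eta=\exp(-C\sqrt\Lambda\log^2\Lambda)$, outside an event of probability at most $e^{-\sqrt\Lambda}$.
\end{prop}

\begin{proof}
Let $\kappa=\Lambda^{-C\sqrt\Lambda}$ be the bound of Lemma \ref{lem:product}. Choose $j$ with $\kappa^{4d+6}/2<r\le\kappa^{4d+6}$. Take a $\kappa^2$-net of the product of the middle third of the window with $\partial D$. Let $\mathcal N$ consist of the coefficients of level $j$ attached to its points, so that $\#\mathcal N\le C\kappa^{-2d}$.

Let $u(t)$ and $w(t)$ be the forward and backward solutions issuing from unit vectors $g\in H$ and $w\in H'$. The function $\partial_qu$ is caloric and vanishes at time $a$. Its boundary values are $-(\chi_q\circ\Phi_t^{-1})(e_l\cdot\nu)\partial_\nu u$. Green's identity gives the Hadamard formula
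\begin{align}
\langle\partial_qKg,w\rangle&=\int\!\!\int_{\partial\Omega_t}(\chi_q\circ\Phi_t^{-1})(e_l\cdot\nu)\,\partial_\nu u\,\overline{\partial_\nu w}\,d\sigma_t\,dt\notag\\
&=m_q\,\partial_\nu u(P)\,\overline{\partial_\nu w(P)}+O(\Lambda^Cr^{d+1}).\label{hadamard}
\end{align}
Here $P\in\Sigma$ is the image of the net point, and $m_q$ is the integral of $(\chi_q\circ\Phi_t^{-1})(e_l\cdot\nu)$. For at least one of the $d$ coefficients attached to that point, $|m_q|\ge cr^d$.

When the equation is pulled back to $D$, its coefficients have first and second derivatives in $\omega_q$ of size $O(r^{-2})$ and $O(r^{-4})$. These are supported in the middle half of the window. By $L^2$ parabolic regularity, $\|\partial_q^2K\|\le\Lambda^Cr^{-4}$. So Lemma \ref{lem:wegner} applies with $\varepsilon=r^{d+1/2}$, taking for $R_q$ the rank-one term of \eqref{hadamard} at $\omega_q=0$.

Suppose that \eqref{T} fails for $\eta=\alpha_j\varepsilon$, and take vectors as in \eqref{null}. Then $g$ is tame. Moreover $L^*w$ is the projection of $(w,-K^*w)$ on $\G$, so this pair is within $\eta$ of $\G^\perp$. Hence $w$ is within $\eta$ of a tame vector.

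We apply Lemma \ref{lem:product} to these two tame vectors and pass to a nearest net point. Since $\eta\le r$, formula \eqref{hadamard} gives $|\langle\partial_qKg,w\rangle|\ge cr^d\kappa$ for some $q\in\mathcal N$. By Lemma \ref{lem:wegner}, this has probability at most $C\kappa^{-2d-1}r^{1/2}\le e^{-\sqrt\Lambda}$. Finally, $\log(1/\eta)\le Cj\log j\le C\sqrt\Lambda\log^2\Lambda$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:weyl}]
For large $k$ put $\Lambda=C_2k^{2/d}$, with $C_2$ large. Let $m=\lceil\Lambda^{1/4}/\log\Lambda\rceil$, $\delta=1/m$ and $t_p=p\delta$. Let $E(t)$ be the span of the first $k$ eigenfunctions of $\Omega_t$. For $0\le p<m$ we use Proposition \ref{prop:cont} twice, in case (i):
\begin{align*}
&\text{on }[t_p,t_p+\tau],&&U=S(t_p,0)E(0),&&W=S(t_{p+1},t_p+\tau)^*E(t_{p+1}),\\
&\text{on }[t_{p+1}-\tau,t_{p+1}],&&U=S(t_{p+1}-\tau,t_p)E(t_p),&&W=S(1,t_{p+1})^*E(1).
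\end{align*}
These spaces have dimension $k$, and their nonzero vectors are tame. By the Borel--Cantelli lemma, almost surely \eqref{T} holds in all these windows for all large $k$.

\emph{Lower bound.} Let $u(0)\in E(0)$. The first window provides a backward solution with $w(t_{p+1})\in E(t_{p+1})$, $\|w(t_p+\tau)\|=1$ and $|\langle u,w\rangle|\ge\eta\|u(t_p)\|$. We evaluate the scalar product at $t_{p+1}$ and bound $\|w(t_{p+1})\|$ by Lemma \ref{lem:energy}. This gives
\begin{equation}\label{low}
\|u(t_{p+1})\|\ge\eta\exp\bigl(-\delta e^{C\delta}\lambda_k(t_{p+1})\bigr)\|u(t_p)\| .
\end{equation}

\emph{Upper bound.} Let $u(0)\perp S^*E(1)$, a condition of codimension $k$. In the second window $u(t_{p+1})\in W^\perp$. Write $u(t_{p+1}-\tau)=g+g_1$, with $g\in U$ and $g_1\perp U$. By \eqref{T}, $\eta\|u(t_{p+1})\|\le\|g_1\|$.

If $g_1\neq0$, let $w$ be the backward solution with $w(t_{p+1}-\tau)=g_1/\|g_1\|$. Then $w(t_p)\perp E(t_p)$, so $\DQ(w(t_p))\ge\lambda_{k+1}(t_p)$. By Lemma \ref{lem:energy}, $\DQ(w)\ge e^{-C\delta}\lambda_{k+1}(t_p)$ on $[t_p,t_{p+1}-\tau)$. Since $\|g_1\|=\langle u(t_p),w(t_p)\rangle$, we obtain
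\begin{equation}\label{up}
\|u(t_{p+1})\|\le\eta^{-1}\exp\bigl(-(\delta-\tau)e^{-C\delta}\lambda_{k+1}(t_p)\bigr)\|u(t_p)\| .
\end{equation}

We multiply these inequalities over $p$ and use the min-max principle. Then \eqref{low} bounds $\sigma_k$ from below, and \eqref{up} bounds $\sigma_{k+1}$ from above. As this holds for all large $k$,
\[
\Bigl|\log\sigma_k(S)+\int_0^1\lambda_k(t)\,dt\Bigr|\le C\bigl(\Lambda/m+m\sqrt\Lambda\log^2\Lambda\bigr)\le C\Lambda^{3/4}\log\Lambda .
\]
Finally, Dirichlet--Neumann bracketing with cubes of side $\Lambda^{-1/4}$ gives, uniformly in $t$,
\[
\lambda_k(t)=4\pi^2\Bigl(\frac k{|B_1||\Omega_t|}\Bigr)^{2/d}+O(\Lambda^{3/4}).\qedhere
\]
\end{proof}

\subsection{Floquet multipliers and Floquet expansions}

\begin{proof}[Proof of Theorem \ref{thm:floquet}]
Let $\ell\le\log|z|\le\ell+1$ and $\Lambda=C_3\ell$, with $C_3$ large. Take $\G$ as in case (ii). Suppose that $g=zM'g'\ne0$ and $\|g'\|\le2\|g\|$. By Lemma \ref{lem:energy}, the solution with $u(\tau)=zg'$ satisfies $\int_\tau^1\DQ(u)\le\ell+2$. So $\DQ(u)\le C\ell$ at some time before $1/2$, and therefore on all of $[1/2,1+\tau]$. By periodicity, $g=u(1)$ is tame.

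The same argument, with time reversed, applies to $\G^\perp=\{(-\bar zM'^*w',w')\}$. Proposition \ref{prop:cont} gives
\begin{equation}\label{res}
\PP\bigl(\|(I-zS)^{-1}\|>R_\ell\bigr)\le e^{-\sqrt\ell},\qquad R_\ell=\exp(C\sqrt\ell\log^2\ell).
\end{equation}
By Theorem \ref{thm:weyl} and Weyl's inequality, $\sigma_k$ and $|\rho_k|$ are at most $e^{-ck^{2/d}}$ for large $k$. Hence, for large $\ell$,
\begin{equation}\label{sums}
\sum_k\min(1,|z|\sigma_k)+\sum_k\min(1,|z\rho_k|)\le C\ell^{d/2}.
\end{equation}

a) Let $n_\sigma(\mu)$ and $n_\rho(\mu)$ count the indices with $\sigma_k\ge e^{-\mu}$ and with $|\rho_k|\ge e^{-\mu}$, respectively. We use \eqref{res} at $z=e^\ell$, together with \eqref{sums} and Lemma \ref{lem:det}. Almost surely, for large integers $\ell$,
\[
0\le\int_0^\ell(n_\sigma-n_\rho)\le C\ell^{(d+1)/2}\log^2\ell .
\]
Put $h=\lceil\ell^{3/4}\log\ell\rceil$, and compare the integrals over $[\ell-h,\ell]$ and $[\ell,\ell+h]$. By monotonicity,
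\[
n_\sigma(\ell-h)-C\ell^{d/2-1/4}\log\ell\le n_\rho(\ell)\le n_\sigma(\ell+h)+C\ell^{d/2-1/4}\log\ell .
\]
Theorem \ref{thm:weyl} now gives $n_\rho(\mu)=(\mu/\mathcal W)^{d/2}+O(\mu^{d/2-1/4}\log\mu)$, which is a).

b) Write $z=e^\zeta$, with $\zeta\in[\ell,\ell+1]+\mathrm i\,\R/2\pi\Z$. We combine \eqref{res} with Fubini's theorem, Markov's inequality and the Borel--Cantelli lemma. Almost surely, for large $\ell$, the set of $\zeta$ where $\|(I-e^\zeta S)^{-1}\|>R_\ell$ has area at most $e^{-\sqrt\ell/2}$.

By \eqref{sums}, there is $\mu_\ell\in[\ell+\frac14,\ell+\frac34]$ at distance at least $2\ell^{-d}$ from all the numbers $-\log|\rho_k|$. Let $|\operatorname{Re}\zeta-\mu_\ell|\le\ell^{-d}$. Then every factor $|1-z\rho_k|$ is at least $c\ell^{-d}$, and \eqref{sums} gives $\log|\det(I-zS)|\ge-C\ell^{d/2}\log\ell$. We also have
\[
\|(I-zS)^{-1}\|\,|\det(I-zS)|\le\prod_k(1+|z|\sigma_k),
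\]
see \cite[Theorem V.5.1]{GK}. So the subharmonic function $\log\|(I-e^\zeta S)^{-1}\|$ is at most $C\ell^{1+d/2}$ in this strip. Its means over discs of radius $\ell^{-d}$ show that it is at most $\log R_\ell+1$ on the whole line $\operatorname{Re}\zeta=\mu_\ell$. Now b) follows from
\[
S-S\Pi_\ell=\frac1{2\pi\mathrm i}\oint_{|\rho|=e^{-\mu_\ell}}(I-\rho^{-1}S)^{-1}d\rho .
\]

c) The expansion follows from b), since $S(t,1)$ is a contraction. So the closed span of the root vectors contains the range of $S$, which is dense because $S^*$ is injective. If $\|S^mg\|^{1/m}\to0$, then $\Pi_\ell g=0$ for all $\ell$. By b) we get $Sg=0$, and hence $g=0$.
\end{proof}

\section{Applications and examples}\label{sec:ex}

\subsection{Motions which preserve the volume}

Consider first a product of a fixed number $J$ of factors $e^{-A_n(t_p)}$, each padded with zeros to a common box. By the GLT algebra, its symbol is $e^{-Jf}$ on $\bigcap_p\Omega_{t_p}$ and zero elsewhere. Extrapolated to $S_n$, this rule says that only the points which never leave the domain contribute. If the domain travels far enough, it predicts that only $o(n^d)$ singular values survive.

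Theorem \ref{thm:discrete} shows that, for almost every motion, about $v_*n^d$ singular values survive on the scale $e^{-Cn^2}$. The volume of the intersection is replaced by the smallest volume. For such motions close to a volume-preserving one, $F(s)$ is close to $f^*(s/|\Omega_0|)$, the symbol of a domain at rest, however much the domain is displaced or stretched.

Note also that $F(s)\sim\mathcal Ws^{2/d}$ as $s\to0$. So the lower end of the discrete symbol matches the Weyl law \eqref{weyl}.

\subsection{An exceptional motion}

Let $d=2$ and $\Omega_t=\{a(t)^2<|x|^2<a(t)^2+1\}$. Here $a$ is smooth, positive and periodic. It equals $1$ for a third of the period and $R\ge1$ for another third. The area is always $\pi$, so $\mathcal W=4$, and \eqref{weyl} would give $-\log\|\wedge^kS\|\sim2k^2$.

The evolution preserves the angular modes $m\in\Z$. Let $\lambda_{m,p}(t)$, $p\ge1$, be the frozen eigenvalues of the mode $m$. When $a=1$ we have $\lambda_{m,p}\ge m^2/2$. When $a=R$ the width is at most $1/(2R)$, so $\lambda_{m,p}\ge(2\pi Rp)^2-1/4$. Hence
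\[
\int_0^1\lambda_{m,p}(t)\,dt\ge\frac{m^2+R^2p^2}6,
\]
and at most $18\mu/R$ of these integrals lie below $\mu$. The volume estimate used for \eqref{upper} applies in each mode separately. It shows that $-\log\|\wedge^kS\|$ is at least the sum of the $k$ smallest integrals, which is at least $Rk^2/36$.

For $R>72$ the law \eqref{weyl} therefore fails. By Weyl's inequality, so does the law for the multipliers. On the other hand, both laws hold for periodic motions arbitrarily close to this one in $C^\infty$. The leading term is thus a discontinuous function of the motion.

\section{Conclusions}\label{sec:end}

For the heat equation on smooth, bounded, connected moving domains and the scheme \eqref{scheme}--\eqref{beta}, the frozen GLT symbols determine the logarithmic singular value distribution of the evolution, for almost every motion. They must be rearranged before they are integrated in time. The same mechanism gives a Weyl law for almost every motion and a Floquet theory for almost every periodic one. The following questions remain open.
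\begin{enumerate}
\item Does Theorem \ref{thm:discrete} hold for $\beta\equiv0$, for Finite Elements, or for fully discrete time stepping? The grid breaks the symmetry of the annulus, and we do not know whether any smooth motion is exceptional for that theorem.
\item What is the corresponding law for fractional equations and for moving domains which are unbounded?
\item What is the true order of the remainder in \eqref{weyl}, and how are the arguments of the Floquet multipliers distributed?
\end{enumerate}

\end{document}
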